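# Simplifying the Analysis of Learned Accelerated Mirror Descent with a Dual Tangent Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mirror descent (LMD) is a learning-to-optimize method whose two mirror maps are neural networks, and so invert each other only approximately. Tan, Mukherjee, Tang and Schönlieb proved that its accelerated version still converges to the minimum, at rate $\mathcal O(k^{c-1})$ for step-sizes $\Theta(k^{-c})$, provided that a certain error term stays bounded. This work gives a short proof of their theorem, with the same hypotheses and constants. We identify the error term as the linear part of a tangent to a convex function on the dual space. Each of the three updates then yields one elementary inequality, and the theorem follows from their weighted sum. The argument also repairs the original estimate of the first iteration, and extends to the implementation that stores dual iterates.

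## 1 Introduction

Many tasks in imaging and machine learning lead to convex problems of the form

$$
x^*\in\operatorname*{arg\,min}_{x\in\mathbb R^n} f(x). \tag{1}
$$

Mirror descent (MD) adapts to the geometry of such a problem by mapping each iterate to the dual space, taking a gradient step there, and mapping back (Nemirovsky & Yudin, 1983). Learned mirror descent (LMD) fits both maps to data (Tan et al., 2023a). The backward map is then not the exact inverse of the forward map, so every iteration commits an error.

Learned accelerated mirror descent (LAMD) adds momentum to this scheme (Tan et al., 2023b). The main theorem of Tan et al. (2024, Thm. 1) states that bounded errors do not prevent LAMD from converging to the minimum value. The purpose of this work is to give a simpler proof of that theorem.

### 1.1 Existing Theory for Accelerated MD

To our knowledge, the only proof of the theorem is the original one. It carries the error through the analysis of exact accelerated MD by Krichene et al. (2015), whose energy function extends that of Su et al. (2014). It uses the three-point identity for Bregman divergences, a co-coercivity inequality, and an auxiliary point linking the mirror step to the gradient step. The first iteration requires a separate argument. Inexact proximal steps have also been studied for other accelerated schemes and error criteria (Schmidt et al., 2011; Yang & Toh, 2026).

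The closest argument to ours is the linear coupling analysis for exact mirror maps of Allen-Zhu & Orecchia (2017, Sec. 3). We take from it the idea of paying for the squared gradient norm in the mirror step with the decrease in the gradient step. Measuring MD by a smooth function on the dual space goes back to Nemirovsky & Yudin (1983), and appears in Allen-Zhu & Orecchia (2017, App. A.3) and Yuan & Zhang (2023, App. B.1). Our energy is a multiple of the one in Tan et al. (2024).

With these ingredients, we make two contributions.

1. **A short proof of convergence for LAMD.** We observe that the approximation error is a tangent term of the dual function, so that a single use of convexity accounts for the inexact mirror map. The three updates can then be analyzed independently (Lemma 1). This proves the theorem (Theorem 1) without the three-point identity, co-coercivity or the auxiliary point.

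2. **A guarantee for stored dual iterates.** The experiments of Tan et al. (2024) use a modified iteration that their theorem does not cover. Rederiving one of our three inequalities gives the same rate for it when the backward map has bounded error (Theorem 2).

### 1.2 Mirror Maps and Learned Mirror Maps

Let $\mathcal X=\mathbb R^n$ carry an arbitrary norm $\|\cdot\|$, and let $\mathcal X^*$ carry the dual norm $\|p\|_*=\max_{\|x\|\le1}\langle p,x\rangle$. The Bregman divergence of a differentiable function $h$ is $B_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. A convex function $h$ is *$L$-smooth* if $\nabla h$ is $L$-Lipschitz, or equivalently (Beck, 2017, Thm. 5.8) if

$$
0\le B_h(u,v)\le \frac L2\|u-v\|^2\qquad\text{for all }u,v. \tag{2}
$$

Thus $h$ lies above its tangents and below the corresponding quadratics. For functions on $\mathcal X^*$, the dual norm is used.

**Definition 1.** A *mirror potential* is a strongly convex $\mathcal C^1$ function $\psi:\mathcal X\to\mathbb R$. Its gradient is the *forward mirror map*.

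The conjugate $\psi^*$ of a mirror potential is finite, convex and differentiable, and $\nabla\psi^*=(\nabla\psi)^{-1}$ (Rockafellar, 1970, Thms. 26.5 and 26.6). These facts and (2) are all the convex analysis that we use.

In LMD, the potential $\psi=M_\theta$ is learned, and a second learned map $\nabla M_\vartheta^*:\mathcal X^*\to\mathcal X$ stands in for $\nabla\psi^*$. We assume no regularity of this backward map.

Section 2 states the algorithm and contains the complete proof of its convergence. Section 3 treats stored dual iterates.

## 2 Convergence of Learned Accelerated MD

In this section, we analyze Algorithm 1 of Tan et al. (2024), keeping its notation. Any minimizer may be chosen in Step 4.

> **Algorithm 1** Accelerated MD with an approximate backward map
>
> **Require:** $\tilde x^{(0)}=\tilde z^{(0)}=x^{(0)}$, step-sizes $t_k$, parameters $r,\gamma$, regularizer $R$
>
> 1. **for** $k=0,1,2,\dots$ **do**
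> 2. $\quad x^{(k+1)}=\frac{r}{r+k}\tilde z^{(k)}+\frac{k}{r+k}\tilde x^{(k)}$
> 3. $\quad \tilde z^{(k+1)}=\nabla M_\vartheta^*\big(\nabla\psi(\tilde z^{(k)})-\frac{kt_k}{r}\nabla f(x^{(k+1)})\big)$
> 4. $\quad \tilde x^{(k+1)}\in\operatorname*{arg\,min}_{u\in\mathbb R^n}\big\{\gamma t_k\langle\nabla f(x^{(k+1)}),u\rangle+R(u,x^{(k+1)})\big\}$

With an exact backward map, Step 3 would return the point $\hat z^{(k+1)}$ given by

$$
\nabla\psi(\hat z^{(k+1)})=\nabla\psi(\tilde z^{(k)})-\frac{kt_k}{r}\nabla f(x^{(k+1)}). \tag{3}
$$

For a fixed minimizer $x^*$ of $f$, the *approximation error* is

$$
\varepsilon_k=\big\langle\nabla\psi(\tilde z^{(k+1)})-\nabla\psi(\hat z^{(k+1)}),\ \tilde z^{(k+1)}-x^*\big\rangle. \tag{4}
$$

We work under the hypotheses of the original theorem.

**Assumption 1.** The function $f$ is convex and $L_f$-smooth, with minimum value $f^*=f(x^*)$, and $\psi^*$ is $L_{\psi^*}$-smooth. There are constants $0<\ell_R\le L_R$ with

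$$
\frac{\ell_R}{2}\|u-x\|^2\le R(u,x)\le\frac{L_R}{2}\|u-x\|^2\qquad\text{for all }u,x\in\mathcal X.
$$

The parameters satisfy $r\ge3$, $\gamma\ge L_RL_{\psi^*}$ and $\frac{\ell_R}{L_f\gamma}\ge t_0\ge t_1\ge\dots>0$.

We measure progress with one non-negative convex function on each space,

$$
F(x)=f(x)-f^*,\qquad \Phi(p)=B_{\psi^*}\big(p,\nabla\psi(x^*)\big),
$$

and write $\Phi_k=\Phi(\nabla\psi(\tilde z^{(k)}))$ and $\beta=\gamma/L_R\ge L_{\psi^*}$. Since $\Phi$ differs from $\psi^*$ by an affine function, it is $L_{\psi^*}$-smooth, and hence $\beta$-smooth. Its gradient is $\nabla\Phi(p)=\nabla\psi^*(p)-x^*$, so

$$
\nabla\Phi(\nabla\psi(z))=z-x^*\qquad\text{for all }z\in\mathcal X. \tag{5}
$$

In particular, the second factor in (4) is the gradient of $\Phi$ at the new dual point. The following lemma uses this observation, and gives one inequality for each of Steps 2, 3 and 4.

**Lemma 1.** *Let Assumption 1 hold. For $k\ge0$ and $g=\nabla f(x^{(k+1)})$,*

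$$
(k+r)F(x^{(k+1)})\le kF(\tilde x^{(k)})+r\langle g,\tilde z^{(k)}-x^*\rangle, \tag{6a}
$$

$$
\Phi_{k+1}\le\Phi_k-\frac{kt_k}{r}\langle g,\tilde z^{(k)}-x^*\rangle+\frac{\beta k^2t_k^2}{2r^2}\|g\|_*^2+\varepsilon_k, \tag{6b}
$$

$$
F(\tilde x^{(k+1)})\le F(x^{(k+1)})-\frac{\beta t_k}{2}\|g\|_*^2. \tag{6c}
$$

*Proof.* Write $x=x^{(k+1)}$.

(a) Convexity gives $F(x)\le F(\tilde x^{(k)})+\langle g,x-\tilde x^{(k)}\rangle$ and $F(x)\le\langle g,x-x^*\rangle$. Add these with weights $k$ and $r$, and use $(k+r)x-k\tilde x^{(k)}=r\tilde z^{(k)}$ from Step 2.

(b) Let $p$, $p^+$ and $\hat p$ be the images under $\nabla\psi$ of $\tilde z^{(k)}$, $\tilde z^{(k+1)}$ and $\hat z^{(k+1)}$. By (5), $\varepsilon_k=\langle p^+-\hat p,\nabla\Phi(p^+)\rangle$. Bounding $\Phi(\hat p)$ below by the tangent at $p^+$ and above by the quadratic at $p$, we get

$$
\Phi(p^+)-\varepsilon_k\ \le\ \Phi(\hat p)\ \le\ \Phi(p)+\langle\hat p-p,\tilde z^{(k)}-x^*\rangle+\frac\beta2\|\hat p-p\|_*^2.
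$$

This is (6b), because $\hat p-p=-\frac{kt_k}{r}g$ by (3).

(c) Assumption 1 gives $\frac{L_f}{2}\|u-x\|^2\le\frac{R(u,x)}{\gamma t_k}\le\frac{\|u-x\|^2}{2\beta t_k}$ for all $u$. Since $f$ is $L_f$-smooth and $\tilde x^{(k+1)}$ attains the first minimum below,

$$
F(\tilde x^{(k+1)})-F(x)\le\min_u\Big\{\langle g,u-x\rangle+\frac{R(u,x)}{\gamma t_k}\Big\}\le\min_v\Big\{\langle g,v\rangle+\frac{\|v\|^2}{2\beta t_k}\Big\}=-\frac{\beta t_k}{2}\|g\|_*^2.
$$

The equality holds because the least value of $\langle g,v\rangle$ on the sphere $\|v\|=\rho$ is $-\rho\|g\|_*$. ∎

Adding the three inequalities now gives the theorem of Tan et al. (2024).

**Theorem 1.** *Under Assumption 1, the iterates of Algorithm 1 satisfy, for every $k\ge1$,*

$$
f(\tilde x^{(k)})-f^*\le\frac{t_0\big(f(x^{(0)})-f^*\big)+r^2\Phi_0+r^2\sum_{j=0}^{k-1}\varepsilon_j}{k^2\,t_{k-1}}. \tag{7}
$$

*In particular, if $\varepsilon_j\le M$ for all $j$ and $t_k=\Theta(k^{-c})$ with $c\in[0,1)$, then $f(\tilde x^{(k)})-f^*=\mathcal O(k^{c-1})$.*

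*Proof.* Add (6a), (6b) and (6c) with weights $kt_k$, $r^2$ and $k(k+r)t_k$. The inner products cancel, as do the terms in $F(x^{(k+1)})$. The coefficient of $\|g\|_*^2$ on the right is $-\beta rkt_k^2/2\le0$. Hence

$$
k(k+r)t_kF(\tilde x^{(k+1)})+r^2\Phi_{k+1}\le k^2t_kF(\tilde x^{(k)})+r^2\Phi_k+r^2\varepsilon_k. \tag{8}
$$

For $k\ge1$, put $E_k=k^2t_{k-1}F(\tilde x^{(k)})+r^2\Phi_k$. Since $(k+1)^2\le k(k+r)$, $t_k\le t_{k-1}$ and $F\ge0$, inequality (8) gives $E_{k+1}\le E_k+r^2\varepsilon_k$. At $k=0$, inequalities (6b) and (6c) give directly

$$
E_1\le t_0F(x^{(1)})+r^2\Phi_0+r^2\varepsilon_0. \tag{9}
$$

Summing, and using $\Phi_k\ge0$ and $x^{(1)}=x^{(0)}$, we obtain (7). Under the additional hypotheses, its numerator is $\mathcal O(k)$ and its denominator is $\Theta(k^{2-c})$. ∎

**Remark 1.** The energy of Tan et al. (2024) is $\tilde E^{(k)}=E_k/r$. After rearrangement, (8) is their Lemma 1 and (9) is their Proposition 1. The proof above therefore recovers their intermediate results and explicit constants as well as their rate.

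**Remark 2.** The original proof of (9) (Tan et al., 2024, App. A.2) invokes $t_0\le\ell_R/(2L_f\gamma)$, which is stronger than the stated step-size condition. Its last inequality also needs $\frac{\ell_R}{2}\|x^{(1)}-x^*\|^2\le R(\tilde x^{(1)},x^{(1)})$, which the hypotheses do not imply. Our proof uses neither, and confirms the result as stated.

The simplification comes from pairing $g$ with the old iterate $\tilde z^{(k)}$, which is the one that appears in Step 2. The original proof pairs it with $\tilde z^{(k+1)}$ through the three-point identity. It must then control $\|\tilde z^{(k+1)}-\tilde z^{(k)}\|^2$ by co-coercivity, relate this to $\|\tilde x^{(k+1)}-x^{(k+1)}\|^2$ through an auxiliary point, and check the signs of two coefficient sequences. Here the outputs of Steps 3 and 4 are never compared, and the inexact mirror step costs only the two bounds in (2).

## 3 Learned Accelerated MD with Dual Updates

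For numerical stability, Tan et al. (2024, Sec. 5.1) keep the dual variable in memory instead of recomputing it with the forward map. Steps 2 and 4 are unchanged, while the points $\tilde z^{(k)}$, $k\ge0$, are now defined by

$$
p^{(0)}=\nabla\psi(x^{(0)}),\qquad \tilde z^{(k)}=\nabla M_\vartheta^*(p^{(k)}),\qquad p^{(k+1)}=p^{(k)}-\frac{kt_k}{r}\nabla f(x^{(k+1)}). \tag{10}
$$

For $R(u,x)=\frac12\|u-x\|_2^2$, this is the iteration in their Algorithm 4. Since (6a) and (6c) do not depend on how $\tilde z^{(k)}$ is produced, only (6b) has to be checked again.

**Theorem 2.** *Let Assumption 1 hold with $\kappa:=\gamma/L_R-L_{\psi^*}>0$, and consider the iteration with dual updates (10). Suppose that $\|\nabla M_\vartheta^*(p^{(j)})-\nabla\psi^*(p^{(j)})\|\le\eta$ for all $j$. Then, for every $k\ge1$,*

$$
f(\tilde x^{(k)})-f^*\le\frac{t_0\big(f(x^{(1)})-f^*\big)+r^2\Phi(p^{(0)})}{k^2\,t_{k-1}}+\frac{r^2\eta^2}{2\kappa\,k\,t_{k-1}}. \tag{11}
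$$

*Proof.* See Appendix A. ∎

**Remark 3.** Since $\nabla\psi^*$ is $L_{\psi^*}$-Lipschitz and inverts $\nabla M_\theta$,

$$
\|\nabla M_\vartheta^*(p)-\nabla\psi^*(p)\|\le L_{\psi^*}\|(\nabla M_\theta\circ\nabla M_\vartheta^*-I)(p)\|_*.
$$

When $\kappa>0$, a bounded forward-backward inconsistency therefore suffices for the rate $\mathcal O(k^{c-1})$ with dual updates. The sufficient condition given for Algorithm 1 by Tan et al. (2024, Remark 1) also requires bounded iterates.

Theorem 2 agrees with an observation in online learning, where re-optimizing against the accumulated losses keeps approximation errors from compounding (Schlisselberg et al., 2025).

## 4 Conclusions

This work reduces the convergence theorem for LAMD to three elementary inequalities, one for each update. The approximation error enters once, through a tangent to the dual function $\Phi$. Because the inequalities are independent, the same proof applies after the change to stored dual iterates.

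As in the theorem of Tan et al. (2024), Step 4 minimizes over all of $\mathbb R^n$, and (6c) uses this. We have not treated a constrained Step 4, or the separate results of that paper on stochastic MD. One direction for future work is to combine Lemma 1 with minibatched gradients, which are used when LAMD trains neural networks.

## A Proof of Theorem 2 (dual updates)

Redefine $\Phi_k=\Phi(p^{(k)})$, and write $g=\nabla f(x^{(k+1)})$, $a=kt_k/r$ and $U=\tilde z^{(k)}-\nabla\psi^*(p^{(k)})$. Then $\|U\|\le\eta$ and $\nabla\Phi(p^{(k)})=\tilde z^{(k)}-x^*-U$. Since $\Phi$ is $L_{\psi^*}$-smooth and $p^{(k+1)}=p^{(k)}-ag$,

$$
\Phi_{k+1}\le\Phi_k-a\langle g,\tilde z^{(k)}-x^*\rangle+a\langle g,U\rangle+\frac{L_{\psi^*}a^2}{2}\|g\|_*^2.
$$

Young's inequality gives

$$
a\langle g,U\rangle\le\frac{\kappa a^2}{2}\|g\|_*^2+\frac{\eta^2}{2\kappa}.
$$

As $L_{\psi^*}+\kappa=\beta$, inequality (6b) holds with $\varepsilon_k$ replaced by $\eta^2/(2\kappa)$. The proofs of (6a) and (6c) use only Steps 2 and 4, so both remain valid.

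The proof of Theorem 1 derives (9) and the recursion for $E_k$ from (6a)–(6c) and Assumption 1 alone. Consequently,

$$
k^2t_{k-1}F(\tilde x^{(k)})\le E_k\le t_0F(x^{(1)})+r^2\Phi(p^{(0)})+\frac{kr^2\eta^2}{2\kappa}.
$$

Dividing by $k^2t_{k-1}$ gives (11). ∎
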